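# Identifying Treatment Effects Conditional on a Missing Covariate: One Level per Study Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker may observe a covariate that the study of a treatment never recorded. Ecological bounds on the resulting conditional treatment effects always allow this covariate to be irrelevant. We ask what can be learned when the covariates account for the effect heterogeneity, so that treatment shifts an otherwise arbitrary outcome distribution within each subgroup. The answer is a sharp threshold. Let the study have $J$ arms and the missing covariate have $K$ levels. If $K\le J$, the conditional effects are point identified on an open dense set of models, even when the missing covariate is independent of all recorded ones. If $K>J$, they are identified on no open set of models. For $K\le J$ we also give a bias-corrected, asymptotically normal estimator. When effect variation of size $\delta$ remains unexplained, the sharp bounds near generic models have width $O(\delta)$.

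## 1 Introduction

Consider a clinic that records a patient characteristic $W$, while the trial guiding its treatment decisions recorded only covariates $V$. Yamin, Sharma, Kennedy and Wilder (2024) ask how precisely the conditional average treatment effect (CATE) given both $V$ and $W$ can be identified. They call it the *fully conditional* CATE. They bound it by requiring that it average to the *restricted* CATE given $V$.

Bounds of this kind cannot show that $W$ matters. The data are always compatible with $W$ being independent of the potential outcomes given $V$, so the bounds for every subgroup contain the restricted CATE. This stays true in their sensitivity model, which limits how much heterogeneity $W$ explains.

We study the opposite restriction, which limits how much heterogeneity $(V,W)$ leaves *unexplained*. Its extreme case is the familiar model in which treatment shifts outcomes by an amount depending on the covariates. Each subgroup may have its own arbitrary baseline distribution.

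At each value of $V$, a study with $J$ arms reveals $J$ distributions. The unknowns are $K$ distributions together with the effects. Counting suggests that identification needs $K<J$, which would exclude even a binary covariate in a two-arm trial. Our results show that the true threshold is $K\le J$.

1. For $K\le J$, the fully conditional CATE is generically point identified (Theorem 2). For a binary covariate and two arms, the identifying equation is explicit (Theorem 1).
2. For $K>J$, almost every effect matrix, and all smooth overlapping baselines, almost all nearby values with the correct average fit the data exactly, in the sense of Lebesgue density. The same failure occurs with bounded outcomes (Theorem 3).
3. For $K\le J$, identification is generically stable. This gives root-$n$ inference with slowly estimated nuisances (Theorem 4) and bounds that shrink linearly with the unexplained heterogeneity (Theorem 5).

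**Additional related work:** Ecological bounds go back to Duncan and Davis (1953). Cross and Manski (2002) characterize the sharp region, Manski (2018) applies such bounds to clinical decisions, and D'Haultfœuille, Gaillac and Maurel (2022) add partial linearity. Point identification usually comes from variation in group shares that is unrelated to group means (Goodman, 1953; McCartan and Kuriwaki, 2025). Our argument works at a single value of $V$ and uses no such variation.

The closest work is Kitamura and Laage (2018), on mixtures of regressions with component-specific errors. The shift restriction and the transform equation (4) appear there. They allow unknown weights, but use a continuous regressor or, for two components, three regressor values. Three frames are likewise used to separate two moving image layers (Bergen et al., 1992). Results for a single location mixture rely on a common symmetric component (Bordes et al., 2006; Hunter et al., 2007). To our knowledge, identification at $K=J$ and its failure for $K>J$ are new. The distinction between explained and unexplained effect variation follows Ding, Feller and Miratrix (2019).

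## 2 Problem Setup

We use the design of Yamin et al., allowing $J\ge2$ arms. In the study ($E=1$) we observe $(V,A,Y)$ with $A\in\{0,\dots,J-1\}$. In the target population ($E=0$) we observe $(V,W)$ with $W\in\{1,\dots,K\}$ and $K\ge2$.

We keep their assumptions of consistency, positivity and $A\perp Y^a\mid V$ in the study. As in their paper, the law of $W$ given $V$ and the fully conditional CATE are the same in both populations. We weaken boundedness to $\mathbb E[e^{3\kappa|Y^a|}\mid V,E=1]<\infty$ for some $\kappa>0$.

Fix $V=v$ and suppress it. The data identify $\nu_w=\mathbb P(W=w\mid v)$, assumed positive, and the study law $F_a$ of $Y^a$ given $v$. Let $P_{aw}$ be the study law of $Y^a$ given $(v,w)$, so that $F_a=\sum_w\nu_wP_{aw}$. The estimand is the matrix
$$\tau_{aw}=\mathbb E[Y^a-Y^0\mid v,w],\qquad 1\le a<J,\quad 1\le w\le K.$$
It has $p=(J-1)K$ entries. We write $S$ for a candidate value and set $\tau_{0w}=S_{0w}=0$. If $\mu$ is the vector of restricted CATEs, the ecological identity says that $\tau$ lies in the affine space
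$$\mathcal H=\{S:S\nu=\mu\}.$$

**Assumption (Residual heterogeneity).** For every arm $a$,
$$\sum_w\nu_w\,\mathcal W_2^2\big(P_{aw},\,P_{0w}(\cdot-\tau_{aw})\big)\le\delta^2,\tag{1}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

It suffices that $\operatorname{Var}(Y^a-Y^0\mid v,W)$ be at most $\delta^2$ on average, although (1) itself involves no joint law of potential outcomes. Taking $\delta=\infty$ removes the assumption. The sharp identified set $\mathcal I_\delta(\nu,F)\subset\mathcal H$ consists of the effect matrices of all arrays $(P_{aw})$ that satisfy (1) and mix to $F=(F_a)$.

Until Section 3.4 we take $\delta=0$. With baselines $G_w=P_{0w}$, the model is
$$F_a=\sum_w\nu_w\,G_w(\cdot-\tau_{aw}).\tag{2}$$
Call $\theta=(\nu,\tau,G)$ a *configuration*, and call it *identified* if $\mathcal I_0(\nu,F)=\{\tau\}$. Competing baselines are unrestricted.

For topological statements, fix $\Lambda>1$. Let $\Theta$ be the set of configurations with $|\tau|<\Lambda$ and $\int e^{3\kappa|y|}dG_w<\Lambda$ for all $w$, using weak convergence for $G$.

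## 3 Methodology

All proofs are in the Appendix.

### 3.1 Point identification

We begin with two arms and effects that are linear in a known integer score. This covers every binary covariate.

**Theorem 1.** *Let $J=2$ and $\tau_{1w}=\alpha+\Delta s(w)$, with $s(w)\in\mathbb Z$ and $\Delta\ne0$. Put $\bar s=\sum_w\nu_ws(w)$. For every integer $k$,*
$$\int e^{2\pi ik(y-\mu)/\Delta}\,dF_1(y)=e^{-2\pi ik\bar s}\int e^{2\pi iky/\Delta}\,dF_0(y).\tag{3}$$
*If $\bar s\notin\mathbb Z$, then for any baselines and any $\epsilon>0$, only finitely many $\Delta$ with $|\Delta|\ge\epsilon$ solve (3).*

On a circle of circumference $|\Delta|$, treatment rotates all subgroups by the same angle. The two arms therefore have the same shape on that circle, whatever the baselines are. The target population tells us what the angle must be.

For the general case, write $\mathcal LP(z)=\int e^{zy}dP(y)$ on the strip $\Omega=\{|\operatorname{Re}z|<\kappa\}$. Then (2) reads
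$$\Phi(z)=M_\tau(z)\gamma(z),\tag{4}$$
where $\Phi_a=\mathcal LF_a$, $\gamma_w=\nu_w\mathcal LG_w$, and $M_S(z)$ is the $J\times K$ matrix $(e^{zS_{aw}})$.

When $K=J$, a typical wrong value $S$ also solves (4), with $\gamma=M_S^{-1}\Phi$. We show that this solution generically has complex poles, so it cannot come from distributions. The absence of poles gives moment conditions of the following kind.

A *moment system* is a family of smooth vector-valued functions $f_a(y;S)$ such that
$$\sum_af_a(y+S_{aw};S)=0\quad\text{for all }y,w,S,\tag{5}$$
and whose derivatives of order at most two in $(y,S)$ are bounded by $Ce^{\kappa|y|}$. Set
$$\Psi(S;F)=\sum_a\int f_a(y;S)\,dF_a(y).$$
By (2) and (5), $\Psi(\tau;F)=0$ for all baselines. A configuration is *regular* if it is identified and $\Gamma=\partial_S\Psi(\tau;F)$ has rank $p$ for some moment system.

To define "almost every baseline", start from arbitrary baselines $G_w^\circ$ and any $\epsilon\in(0,1]$. Let $H_0,H_1,\dots$ be translates of a law $H$ by distinct, bounded amounts. We require that $H$ have the exponential moment above and that $\mathcal LH$ have no zero in $\Omega$. Point masses, Gaussians and logistic laws of small scale all qualify. Put
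$$G_w=(1-\epsilon)G_w^\circ+\epsilon\sum_{j\ge1}2^{-j}\{\xi_{wj}H_j+(1-\xi_{wj})H_0\},\tag{6}$$
with $\xi_{wj}$ independent and uniform on $[0,1]$.

**Theorem 2.** *Let $K\le J$.*

*(a) If some $\nu_w$ is irrational, then $\mathcal I_0(\nu,F)$ has measure zero in $\mathcal H$, for all effects and all baselines.*

*(b) Suppose the $\nu_w$ are linearly independent over $\mathbb Q$ and the columns of $\tau$ are affinely independent. Then $(\nu,\tau,G)$ is almost surely regular under (6), and every $P_{aw}$ is also identified.*

*(c) The regular configurations are open and dense in $\Theta$. The same holds within the configurations with bounded outcomes.*

The conditions in (b) hold for almost every $(\nu,\tau)$. The arithmetic condition rules out aliasing, such as replacing $\Delta$ by $\Delta/m$ in Theorem 1. By (c), regularity extends to nearby rational weights.

**Theorem 3.** *Let $K>J$ and fix $\nu$. For almost every $\tau$ there is $L<\infty$ with the following property. Suppose the $G_w$ have $C^\infty$ densities $g_w$ satisfying either condition below.*

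*(i) Overlap: $|g_w^{(j)}|\le C_j\,g_{w'}$ for all $j\ge0$ and all $w,w'$.*

*(ii) Bounded outcomes: $g_w$ is positive exactly on a bounded interval $(l_w^-,l_w^+)\supset[-L,L]$. In each arm a single level minimizes $l_w^-+\tau_{aw}$, and different arms have different minimizers. The same holds for the maximizers of $l_w^++\tau_{aw}$.*

*Then $\tau$ is a Lebesgue density point of $\mathcal I_0(\nu,F)$ in $\mathcal H$. Consequently the identified configurations have empty interior, both in $\Theta$ and within the configurations with bounded outcomes.*

For these baselines, the ecological identity is the only equality restriction on the effects, in the sense that the identified set has full dimension in $\mathcal H$. Condition (i) holds for any bounded baselines with independent logistic noise of a common scale added. Such baselines can have the form (6), so Theorems 2 and 3 reach opposite conclusions on the same kind of outcome distribution.

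### 3.2 Estimation

We now let $v$ vary and observe $n$ independent records $Z$. Suppose $\theta(v)$ lies in a given compact set $\mathcal C\subset\Theta$ of regular configurations. Stacking finitely many moment systems gives one system $f$ whose Jacobian has rank $p$ throughout $\mathcal C$. Fix such an $f$.

Let $\hat\nu(v)$ and $\hat F(v)$ be any estimates of the observable conditional laws. Using distribution functions, define
$$d(F,F')=\sum_a\int e^{\kappa|y|}|F_a(y)-F'_a(y)|\,dy,\qquad e(v)=|\hat\nu(v)-\nu(v)|+d(\hat F(v),F(v)).$$
The plug-in estimator $\tilde\theta(v)$ is a measurable minimizer of $|\nu'-\hat\nu(v)|+d(F(\theta'),\hat F(v))$ over $\theta'\in\mathcal C$.

### 3.3 Bias-Corrected Estimator

Yamin et al. estimate a projection of their bounds. Here we can project the effect itself. Take bounded features $b(v,w)$ and a bounded weight $h(v)\ge0$, and assume $D=\mathbb E[(1-E)h\,bb^\top]$ is invertible. Define
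$$\beta=\arg\min_{\beta'}\mathbb E\big[(1-E)h(V)\{\tau_{1W}(V)-b(V,W)^\top\beta'\}^2\big].$$
Let $\omega_a(v)=\mathbb P(E=0\mid v)/\mathbb P(E=1,A=a\mid v)$ and $\bar f_a=\int f_a(y;\tau)\,dF_a$. Let $\Gamma^+$ be the Moore–Penrose inverse, with rows indexed by $(a,w)$. With all nuisances evaluated at $V$, set
$$\begin{aligned}\varphi(Z;\beta)={}&(1-E)\,h\,b(V,W)\{\tau_{1W}-b(V,W)^\top\beta\}\\&-E\,h\,\omega_A\sum_w\nu_w\,b(V,w)\big[\Gamma^+\{f_A(Y;\tau)-\bar f_A\}\big]_{1w}.\end{aligned}$$

**Algorithm 1** (cross-fitted as in Chernozhukov et al., 2018).

1. Split the data in half. On one half, compute $\hat\nu,\hat F,\hat\omega$ and then $\tilde\theta$.
2. On the other half, evaluate $\varphi$ using $\hat\omega$ and the values of $\nu,\tau,\Gamma,\bar f$ implied by $\tilde\theta$.
3. Swap the halves. Let $\hat\beta$ set the average of all $n$ evaluations to zero.

**Theorem 4.** *The plug-in estimator satisfies $|\tilde\tau(v)-\tau(v)|\le Ce(v)$. Suppose also that $\omega$ and $\hat\omega$ are uniformly bounded, that $\|\hat\omega-\omega\|_2=o_{\mathbb P}(1)$, and that*
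$$\|e\|_2^2+\|e\|_2\|\hat\omega-\omega\|_2=o_{\mathbb P}(n^{-1/2}).$$
*Then $\sqrt n(\hat\beta-\beta)\to N(0,D^{-1}\operatorname{Var}(\varphi)D^{-1})$ in distribution.*

The fully conditional CATE is thus learned at the rate of the observable conditional laws. Nuisance rates of $o_{\mathbb P}(n^{-1/4})$ suffice for root-$n$ inference on $\beta$.

### 3.4 Bounds in a sensitivity model

We return to a fixed $v$. The next result allows data that fit no exact shift model.

**Theorem 5.** *Let $(\nu,F)$ come from a regular configuration with effects $\tau$, and let $\Lambda'<\infty$. There are $\epsilon_0,C>0$ such that the following holds. If $\int e^{3\kappa|y|}dF'_a\le\Lambda'$ for all $a$ and $|\nu'-\nu|+d(F',F)+\delta\le\epsilon_0$, then all $S,S'\in\mathcal I_\delta(\nu',F')$ satisfy*
$$|S-S'|\le C\delta,\qquad |S-\tau|\le C\{\delta+d(F',F)\}.$$

For $K\le J$, the sharp bounds therefore generically collapse as $\delta\to0$. Under the conditions of Theorem 3, their width stays bounded away from zero.

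## 4 A Worked Example

**Setup:** Let $J=K=2$, with $W$ independent of $V$ and $\nu_2$ irrational. Write the effects as $\tau_1,\tau_2$, with $\Delta=\tau_2-\tau_1\ne0$. Let $G_1=N(0,\sigma^2)$ and $G_2=N(m,\sigma^2)$, where $m/\Delta\notin\mathbb Z$. The analyst does not know that the baselines are Gaussian. With $\delta=\infty$, the identified set contains $(\mu,\mu)$.

**Results:** Take $S\in\mathcal I_0$ and put $\Delta'=S_2-S_1$. This is nonzero because $F_1$ is not a translate of $F_0$. Apply (3) to $S$ and cancel the Gaussian factor. The two-point laws on $(\tau_1,m+\tau_2)$ and $(S_1,m+S_1)$, each with weights $\nu$, must then agree modulo $\Delta'$.

Since $\nu_1\ne\nu_2$, this gives $\tau_w=S_1+j_w\Delta'$ for integers $j_w$. The ecological identity becomes $j_1+\nu_2(j_2-j_1-1)=0$. Hence $j_1=0$, $j_2=1$ and $S=\tau$.

For the moment system, take real and imaginary parts of $f_0=-e^{ity}$ and $f_1=e^{it(y-S_1)}$, with $t=2\pi k/(S_2-S_1)$ for $k=1,2$. Cut these off smoothly away from $\tau$. The gradients at $\tau$ are
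$$-it\,e^{-\sigma^2t^2/2}(\nu_1,\ \nu_2e^{itm}),$$
which have rank two. The configuration is therefore regular. If $\tau_1<0<\mu$ and $\delta$ is small, the bounds show that a treatment which helps on average harms a subgroup the trial never recorded.

## 5 Discussion

When covariates explain effect heterogeneity, the number of arms determines how many levels of a missing covariate a study can generically resolve. Distinct doses count as arms, which gives a reason to include them when later users may hold richer covariates.

Assumption (1) with small $\delta$ is substantive, and it is unsuited to binary outcomes. The constants can also be large. In Section 4 the gradients carry the factor $e^{-2\pi^2k^2\sigma^2/\Delta^2}$, so modest effect differences under very smooth noise need very large samples. Our estimator takes $\mathcal C$ and $f$ as given, and we do not claim that it is statistically or computationally efficient.

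## References

- Bergen, J., Burt, P., Hingorani, R. and Peleg, S. (1992). A three-frame algorithm for estimating two-component image motion. *IEEE TPAMI* 14.
- Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* 34.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics J.* 21.
- Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica* 70.
- D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.
- Ding, P., Feller, A. and Miratrix, L. (2019). Decomposing treatment effect variation. *JASA* 114.
- Duncan, O. and Davis, B. (1953). An alternative to ecological correlation. *Amer. Sociol. Rev.* 18.
- Goodman, L. (1953). Ecological regressions and behavior of individuals. *Amer. Sociol. Rev.* 18.
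- Hörmander, L. (1967). Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.* 73.
- Hunter, D., Wang, S. and Hettmansperger, T. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* 35.
- Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
- Manski, C. (2018). Credible ecological inference for medical decisions with personalized risk assessment. *Quant. Econ.* 9.
- McCartan, C. and Kuriwaki, S. (2025). Identification and semiparametric estimation of conditional means from aggregate data. arXiv:2509.20194.
- Ritt, J. (1929). On the zeros of exponential polynomials. *Trans. Amer. Math. Soc.* 31.
- Yamin, K., Sharma, V., Kennedy, E. and Wilder, B. (2024). Accounting for missing covariates in heterogeneous treatment estimation. arXiv:2410.15655.

## 6 Appendix

### 6.1 Proof of Theorem 1

Given $W=w$, the variable $Y^1-\mu$ has the law of $Y^0-\Delta\bar s+\Delta s(w)$. The last term does not change $e^{2\pi iky/\Delta}$. Averaging over $w$ gives (3).

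For $k=1$, the difference of the two sides is real analytic in $t=2\pi/\Delta$. At $t=0$ it equals $1-e^{-2\pi i\bar s}\ne0$. It therefore has finitely many zeros with $|t|\le2\pi/\epsilon$. ∎

### 6.2 Deriving the moment conditions

Ranks and spans of $M_S$ are taken over the meromorphic functions. Form $\widetilde M_S$ by subtracting row $0$ from every other row and dividing those rows by $z$. This matrix is entire. Its value $\bar S=\widetilde M_S(0)$ is $S$ with a row of ones on top. In particular, $M_S$ has rank $K$ when the columns of $S$ are affinely independent.

If $t_0=0$ and $q$ is holomorphic near $0$, the same row operations show that
$$(e^{zt_a})_a=M_S(z)q(z)\quad\Longrightarrow\quad\bar S\,q(0)=(1,t_1,\dots,t_{J-1})^\top.\tag{7}$$

The first lemma is a version for a strip of Ritt's (1929) principle that an entire quotient of exponential sums comes from exact division.

**Lemma 1.** *Let $\lambda\in\mathbb R^r$ have rationally independent coordinates. Let $P$ and $R\ne0$ be coprime polynomials in $r$ variables, with $R(1,\dots,1)=0$. Then $(P/R)(e^{z\lambda})$ has poles in $\Omega$ with arbitrarily large imaginary part. This holds for every $\kappa>0$.*

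*Proof.* For $\alpha\in\mathbb C^r$, put $R_\alpha(z)=R(e^{i\alpha+z\lambda})$, and define $P_\alpha$ likewise. Distinct monomials have distinct frequencies, so $R_0\not\equiv0$. Choose a closed disc in $\Omega$ centered at $0$ with no zero of $R_0$ on its boundary.

For $\alpha$ in a small polydisc about $0$, the function $R_\alpha$ has a fixed positive number of zeros $z_j(\alpha)$ in the disc, counted with multiplicity. The product $\rho(\alpha)=\prod_jP_\alpha(z_j(\alpha))$ is holomorphic, by the residue formula and Newton's identities.

By coprimality, $\{u:P(e^u)=R(e^u)=0\}$ has complex dimension at most $r-2$, and is empty if $r=1$. If $P_\alpha$ and $R_\alpha$ share a zero $z$, then $i\alpha=u-z\lambda$ for such a $u$. These $\alpha$ form a null subset of $\mathbb C^r$. Thus $\rho\not\equiv0$, so $\rho\ne0$ on a nonempty open set of real $\alpha$.

By Kronecker's theorem, there are arbitrarily large $t$ for which $t\lambda$ equals such an $\alpha$ modulo $2\pi$. Each $it+z_j(\alpha)$ is then a pole. ∎

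A *check at $S$* is a functional
$$\ell(S';\Phi)=\int c(z;S')^\top\Phi(z)\,d\sigma(z),$$
defined for $S'$ near $S$, with two properties:

- $\sigma$ is a finite complex measure on a compact subset of $\Omega$, and $c$ is smooth in $S'$ with jointly continuous derivatives.
- $\ell(S';M_{S'}\gamma)=0$ whenever $\gamma$ is holomorphic on $\Omega$ and $M_{S'}$ has the same rank as $M_S$.

Competing baselines satisfy $\nu_wG'_w\le F_0$, so their transforms are holomorphic on $\Omega$. Checks therefore vanish at all nearby points of $\mathcal I_0$ with the same rank.

A vector function $u$ is *detectable at $S$* if there are infinitely many distinct $z_k\in\Omega$ with $\operatorname{Im}z_k>0$, and checks $\ell_k$ at $S$, such that
$$\ell_k(S;u\psi)=\psi(z_k)\quad\text{for every scalar holomorphic }\psi.$$

**Lemma 2.** *Let $u$ be a vector of exponential sums with real frequencies and coefficients in $\Bbbk\in\{\mathbb Q,\mathbb R\}$. If $u$ is not detectable at $S$, then it lies in the column span of $M_S$. If in addition $M_S$ has rank $K$, then $u=M_Sq$ with $q$ holomorphic near $0$ and $q(0)\in\Bbbk^K$.*

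*Proof.* Let $r$ be the rank of $M_S$. If $u$ is outside the span, some minor of $[M_S\mid u]$ of order $r+1$ is not identically zero. It must use the last column. Choose points $z_k$ where it is nonzero. The corresponding minors of $[M_{S'}(z_k)\mid\Phi(z_k)]$, rescaled, are checks that detect $u$.

Now suppose $r=K$ and $u=M_Sq$. Choose $K$ rows $I$ with $\det M_{S,I}\not\equiv0$, so that $q=M_{S,I}^{-1}u_I$. Let $\lambda$ be a $\mathbb Z$-basis of the group generated by all frequencies in $M_S$ and $u$. By Cramer's rule, each entry $q_j$ equals $(P/R)(e^{z\lambda})$ for polynomials that are coprime over $\Bbbk$, and hence over $\mathbb C$. If every denominator is nonzero at $(1,\dots,1)$, the conclusion holds.

Otherwise Lemma 1 gives infinitely many poles $z_k$ of some $q_j$, of orders $m_k$. Take a small circle about $z_k$ that meets and encloses no other zero of $\det M_{S,I}$. Then
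$$\oint(z-z_k)^{m_k-1}\big[M_{S',I}(z)^{-1}\Phi_I(z)\big]_j\,dz$$
is a check, by Cauchy's theorem. At $S'=S$ and $\Phi=u\psi$, it equals a nonzero constant times $\psi(z_k)$. So $u$ is detectable, a contradiction. ∎

**Lemma 3.** *Let $L_k(t;\xi)$, $1\le k\le p+1$, be real functions that are jointly continuous, smooth in $t$ near $t_0\in\mathbb R^p$, and affine in the variables $\xi$ of (6). Suppose that for some $w$ and all $j$,*
$$\partial L_k(t_0;\xi)/\partial\xi_{wj}=2^{-j}\operatorname{Re}\{b_k\,\mathcal L(H_j-H_0)(z_k)\},$$
*where $b_k\ne0$ and the $z_k\in\Omega$ are distinct with $\operatorname{Im}z_k>0$. Then there is a fixed ball about $t_0$ in which, almost surely, the $L_k$ have no common zero.*

*Proof.* We first show that these $p+1$ sequences in $j$ are linearly independent. A relation with real coefficients $s_k$ would make
$$x\mapsto\operatorname{Re}\sum_ks_kb_k\,\mathcal LH(z_k)e^{z_kx}$$
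constant on an infinite bounded set, and hence everywhere. The exponents $z_k,\bar z_k,0$ are distinct, so every $s_k$ is zero.

Some $p+1$ coordinates $\xi_{wj}$ therefore have an invertible coefficient matrix at $t_0$, and so on a closed ball about $t_0$. The event that a common zero lies in this ball is closed.

Condition on all other coordinates. A common zero forces the chosen coordinates into the image of a $p$-dimensional ball under a smooth map into $\mathbb R^{p+1}$. This image is null, and Fubini's theorem finishes the proof. ∎

### 6.3 Proof of Theorem 2

**Part (a).** Take $T$ with $T\nu=0$ and affinely independent columns. Almost every $T$ with $T\nu=0$ has this property. Fix $s_0>0$ and apply Lemma 2 in the strip of half-width $\kappa s_0$.

If the constant vector $\mathbf1$ were not detectable at $T$, then (7) would give a rational $q(0)$ with $\bar Tq(0)=\bar T\nu$. This forces $q(0)=\nu$, which is impossible. So some check has $\ell(T;\mathbf1)=1$.

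Put $\Phi^c_a(z)=e^{-z\mu_a}\Phi_a(z)$, with $\mu_0=0$. If $\mu\mathbf1^\top+sT\in\mathcal I_0$ and $|s|\ge s_0$, then $\Phi^c(z/s)=M_T(z)\gamma'(z/s)$ for some holomorphic $\gamma'$. Thus $1/s$ is a zero of
$$r\mapsto\ell(T;\Phi^c(r\,\cdot)).$$
This function is analytic near $[-1/s_0,1/s_0]$ and equals $1$ at $r=0$. It has finitely many zeros in that interval.

Hence almost every line in $\mathcal H$ through $\mu\mathbf1^\top$ meets $\mathcal I_0$ in a countable set. The set $\mathcal I_0$ is closed, because competing baselines are tight. Polar coordinates give (a).

**Part (b): uniqueness.** We claim that at each $S\in\mathcal H\setminus\{\tau\}$, some column of $M_\tau$ is detectable. Suppose not. By Lemma 2, the span of $M_S$ contains that of $M_\tau$, so $M_S$ has rank $K$. Lemma 2 and (7) then give
$$\bar\tau=\bar SQ$$
for a rational $K\times K$ matrix $Q$.

Since $\bar\tau$ has rank $K$, the matrix $\bar S$ is injective. The ecological identity gives $\bar S\nu=\bar\tau\nu=\bar SQ\nu$, so $Q\nu=\nu$. Each row of $Q-I$ is a rational relation among the $\nu_w$. Hence $Q=I$ and $S=\tau$, a contradiction.

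Take $p+1$ checks detecting a column $w$. Apply Lemma 3 to $L_k(S';\xi)=\operatorname{Re}\ell_k(S';\Phi)$, with $b_k=\epsilon\nu_w$. Almost surely, a fixed neighborhood of $S$ contains no $S'\in\mathcal I_0$ with $\operatorname{rank}M_{S'}=\operatorname{rank}M_S$.

For each rank, countably many such neighborhoods cover the corresponding part of $\mathcal H\setminus\{\tau\}$. So $\mathcal I_0=\{\tau\}$ almost surely. Since $M_\tau$ has rank $K$, equation (4) then determines $\gamma$, and hence every $P_{aw}$.

**Part (b): rank of the Jacobian.** The matrix $M_S$ has rank $K$ for all $S$ near $\tau$. Differentiating $\ell(S;M_S\gamma)=0$ in a direction $U$ gives
$$\partial_S\ell(\tau;\Phi)[U]=-\ell\big(\tau;\,z(U\circ M_\tau)\gamma\big),$$
where $\circ$ is the entrywise product and $U_{0w}=0$.

Fix $U\ne0$ and a nonzero column $w$ of $U$. The vector $u=(U_{aw}e^{z\tau_{aw}})_a$ is detectable at $\tau$. Otherwise Lemma 2 would give $u(0)=M_\tau(0)q(0)$, whose entries are all equal. That contradicts $u_0(0)=0$ and $u(0)\ne0$.

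Apply Lemma 3 with parameter $U$ and $b_k=-\epsilon\nu_wz_k$, and take a countable cover of $\mathbb R^p\setminus\{0\}$. Almost surely, no nonzero $U$ is orthogonal to the gradients of the real parts of all checks. So some $p$ of these gradients are independent.

For each of those checks, put
$$f_a(y;S)=\chi(S)\operatorname{Re}\int c_a(z;S)e^{zy}\,d\sigma(z),$$
where $\chi$ is a smooth cutoff with small support that equals one near $\tau$. The growth bounds are immediate. Taking $\gamma(z)$ to be $e^{zy}$ times the $w$th unit vector gives (5). Stacking these functions proves regularity.

**Part (c).** For density, perturb $(\nu,\tau)$ and apply (b) with small $\epsilon$ and $H$ a point mass. This preserves boundedness of outcomes.

For openness, note that $\theta\mapsto F$ is $d$-continuous on $\Theta$, by dominated convergence. Theorem 5 with $\delta=0$ shows that configurations near a regular one are identified. Its proof uses only the definition of regularity. The rank of $\Gamma$ persists by continuity. ∎

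### 6.4 Proof of Theorem 3

Write $\varpi(z)=(2+|z|)e^{|\operatorname{Re}z|}$. We first show that one extra column removes all common zeros of the minors away from the origin.

**Lemma 4.** *For almost every real $j\times(j+1)$ matrix $T$ and every $\rho>0$, there is $N$ such that the largest $j\times j$ minor of $(e^{zT_{aw}})$ has modulus at least $\varpi(z)^{-N}$ whenever $|z|\ge\rho$.*

*Proof.* It suffices to treat countably many $\rho$. The case $j=1$ is immediate. For $j\ge2$, let $D_1$ be the minor of the first $j$ columns. Replacing column $j$ by the last column $t$ gives the minor
$$D_2(z)=\sum_aC_a(z)e^{zt_a}.$$
Apply the induction hypothesis to the transpose of the first $j-1$ columns. For almost every choice of the first $j$ columns, we get $\max_a|C_a|\ge\varpi^{-N}$ on $|z|\ge\rho/2$, and also $D_1\not\equiv0$. Fix such a choice.

Outside some vertical strip, an extreme term of $D_1$ dominates and gives the required bound. Inside the strip, $D_1$ has a bounded number of zeros per unit height, and for some $c,m>0$,
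$$|D_1(z)|\ge c\min\{1,\operatorname{dist}(z,D_1^{-1}(0))\}^m.\tag{8}$$
Indeed, the vertical translates of $D_1$ lie in a compact family of nonzero exponential sums. Hurwitz's theorem bounds their numbers of zeros in a fixed rectangle. Along any convergent sequence in the family, dividing out the nearby zeros leaves functions that are locally bounded away from zero. This gives (8).

List the zeros of $D_1$ with modulus at least $\rho/2$ as $z_k$. Then $\sum_k\varpi(z_k)^{-2}<\infty$. Uniformly in $k$ and $\zeta\in\mathbb C$,
$$\operatorname{Leb}\{s\in[-R,R]:|e^{z_ks}-\zeta|\le\epsilon\}\le C_R\,\epsilon.$$
To see this, split $[-R,R]$ into $O(|z_k|)$ intervals of length at most $1/(2|z_k|)$. On each interval, $|e^{z_ks}-e^{z_ks'}|\ge c_R|z_k||s-s'|$.

Apply this bound to the coordinate $t_a$ with the largest $|C_a(z_k)|$, and sum over $k$. The set of $t\in[-R,R]^j$ for which
$$|D_2(z_k)|\le\epsilon\,\varpi(z_k)^{-N-2}\quad\text{for some }k$$
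has measure $O(\epsilon)$. So for almost every $t$, there is $\epsilon>0$ for which the reverse inequality holds at every $k$.

The derivative of $D_2$ is bounded on vertical strips. Half of this lower bound therefore persists within distance $c\,\varpi(z_k)^{-N-2}$ of $z_k$. At all other points of the strip with $|z|\ge\rho$, (8) gives a polynomial lower bound. ∎

**Step 1: a local right inverse.** Adding a constant to a column of $T$ multiplies the minors by exponentials or by one. By Fubini's theorem, Lemma 4 therefore applies to the first $J+1$ columns of $M_S$ for almost every $S$.

The $J\times J$ minors of $\widetilde M_S$ are those of $M_S$ divided by $z^{J-1}$. Also $\bar S$ has rank $J$ for almost every $S$. Hence, for almost every $S$ and some $N$, the largest minor of $\widetilde M_S$ has modulus at least $\varpi^{-N}$ on all of $\mathbb C$.

We use the following case of a theorem of Hörmander (1967). *In the ring of entire functions bounded by a power of $\varpi$, finitely many elements generate the unit ideal if the sum of their moduli is at least $\varpi^{-N}$ for some $N$.*

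Write $1$ as such a combination of the minors, and take the same combination of the adjugate matrices, padded with zero rows. This gives an entire $K\times J$ matrix $B$ with
$$\widetilde M_SB=I,\qquad|B|\le\varpi^N,\tag{9}$$
for a possibly larger $N$.

Let $\mathcal E_N$ be the set of $S$ for which (9) has a solution. It is closed by Montel's theorem, and $\bigcup_N\mathcal E_N$ has full measure. By the Lebesgue density theorem and Fubini's theorem, almost every $\tau$ is a density point of some $\mathcal E_N$ within $\{S:S\nu=\tau\nu\}$.

Fix such $\tau$ and $N$. Put $R=2+\max|\tau_{aw}|$ and $L=R+N+1$. It suffices to show that every $S\in\mathcal E_N\cap\mathcal H$ close enough to $\tau$ lies in $\mathcal I_0$.

By the Paley–Wiener–Schwartz theorem, $B$ is the transform of a distribution $\mathsf B$ supported in $[-N,N]$. Cutting off a smooth function $r$ near $y$ and using Fourier inversion gives
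$$|(\mathsf B*r)(y)|\le C_N\max_{j\le N+2}\ \sup_{|x|\le N+1}|r^{(j)}(y+x)|,\tag{10}$$
uniformly over $S\in\mathcal E_N$.

**Step 2: correcting a trial solution.** Given smooth trial densities $g_w^*$, define
$$r_0=\sum_w\nu_w(g_w-g_w^*),\qquad r_a(y)=\sum_w\nu_w\Big\{\int_0^{\tau_{aw}}g_w(y-s)\,ds-\int_0^{S_{aw}}g^*_w(y-s)\,ds\Big\}.$$
Let $\gamma_w^*=\nu_w\mathcal Lg_w^*$. On the imaginary axis, $\mathcal Lr=\widetilde M_\tau\gamma-\widetilde M_S\gamma^*$. Since $S\nu=\tau\nu$, we have $\mathcal Lr(0)=0$.

Put $\eta=\operatorname{Re}(\mathsf B*r)$ and $g_w^S=g_w^*+\eta_w/\nu_w$. In both cases below, $r$ and its derivatives are integrable, so $\int\eta_w=0$. Both $r$ and the operator with symbol $\widetilde M_S$ are real, so (9) gives $\widetilde M_S\mathcal L\eta=\mathcal Lr$.

Undoing the row operations shows that $(\nu,S,g^S)$ reproduces $F$ in (2). Each $g_w^S$ has mass one. It remains to make $g_w^S$ nonnegative.

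**Step 3: positivity under (i).** Take $g^*=g$. Condition (i) and Grönwall's inequality give $g_w(y+x)\le e^{C_1|x|}g_w(y)$. Hence $|r^{(j)}|\le C|S-\tau|g_w$ for all $j\le N+2$ and all $w$. By (10), $|\eta_w|\le C'|S-\tau|g_w$. So $g_w^S\ge0$ when $S$ is close to $\tau$.

**Step 4: positivity under (ii).** We first solve (2) exactly, starting from the left edge. Let $w_a$ be the minimizing level in arm $a$. The density $\dot F_a$ has left endpoint $\lambda_a=l^-_{w_a}+\tau_{aw_a}$.

Set $g_w^-=g_w$ for levels outside $\{w_a\}$. For the remaining levels write $u_a(x)=\nu_{w_a}g^-_{w_a}(x+\lambda_a-S_{aw_a})$. Equation (2) for $(S,g^-)$ becomes
$$u_a(x)=\dot F_a(x+\lambda_a)-\sum_{w\notin\{w_b\}}\nu_wg_w(x+\lambda_a-S_{aw})-\sum_{b\ne a}u_b(x-d_{ab}),$$
where $d_{ab}=\lambda_b-S_{bw_b}+S_{aw_b}-\lambda_a$.

The minimizers are strict. So there is $d_0>0$ such that, for $S$ near $\tau$, every $d_{ab}\ge d_0$ and the first sum vanishes for $x\le d_0$. Recursion then gives a unique solution that vanishes for $x\le0$.

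On each left half-line this solution is a finite sum of translates of smooth functions. Therefore $g^-\to g$ there, with all derivatives, as $S\to\tau$. For $x\le d_0$ we have $u_a(x)=\dot F_a(x+\lambda_a)\ge0$. Between that edge zone and the point $y=1$, the limit is bounded away from zero. Hence $g_w^-\ge0$ on $(-\infty,1]$ for $S$ near $\tau$.

Construct $g^+$ from the right edge in the same way. Join $g^-$ and $g^+$ by a smooth partition of unity that varies only on $[-1,1]$. Restore unit masses by adding multiples of a bump supported there. This defines trial densities $g^*$ that tend to $g$ with all derivatives.

The residual $\varepsilon_a=\dot F_a-\sum_w\nu_wg_w^*(\cdot-S_{aw})$ is supported in $[-R,R]$. We have $r_0=\varepsilon_0$ and $r_a'=\varepsilon_0-\varepsilon_a$, and each $r_a$ has compact support. So $r$ is also supported in $[-R,R]$.

Thus $\eta$ is supported in $[-L,L]$, and it tends to zero uniformly by (10). Each $g_w$ is bounded away from zero on $[-L,L]$. So $g^S_w\ge0$ for $S$ near $\tau$.

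**Step 5: empty interior.** For almost every $\tau$, there is a unique minimum-cost assignment of the $J$ arms to the first $J$ levels, with costs $\tau_{aw}$. Strict complementary slackness gives $l_1^-,\dots,l_J^-$ for which the assigned level is the unique minimizer in each arm.

Translate these endpoints far to the left, and place the other left endpoints well to their right but still below $-L$. Choose right endpoints in the same way, using the maximum-cost assignment.

Any baselines can be approximated by smooth, compactly supported ones. Mixing these with a small enough amount of smooth densities on such intervals, chosen to contain their supports, gives (ii) and stays in $\Theta$. So unidentified configurations with bounded outcomes are dense. ∎

### 6.5 Stability: proof of Theorem 5

Fix a moment system that witnesses regularity. Integration by parts shows that $\Psi(S;\cdot)$ and $\partial_S\Psi(S;\cdot)$ are Lipschitz for $d$. Hence there is a ball $\mathbb B$ about $\tau$ on which, for $F'$ near $F$, the matrix $\partial_S\Psi(S;F')$ differs from $\Gamma$ by at most half the least singular value of $\Gamma$. Integrating along segments gives
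$$|S-S'|\le C|\Psi(S;F')-\Psi(S';F')|\qquad(S,S'\in\mathbb B).\tag{11}$$

For small $\epsilon_0$ we have $\mathcal I_\delta(\nu',F')\subset\mathbb B$. Otherwise take counterexamples with $\epsilon_0\to0$. Their components satisfy $P_{aw}\le F'_a/\nu'_w$, so they have uniformly bounded exponential moments. A subsequence converges in $\mathcal W_2$. Its limit gives a point of $\mathcal I_0(\nu,F)$ other than $\tau$, contradicting identification.

Now let $S\in\mathcal I_\delta(\nu',F')$. By (5),
$$\Psi(S;F')=\sum_{a,w}\nu'_w\Big\{\int f_a(y;S)\,dP_{aw}-\int f_a(y+S_{aw};S)\,dP_{0w}\Big\}.$$
The growth bound gives
$$|f_a(x;S)-f_a(x';S)|\le C|x-x'|\big(e^{\kappa|x|}+e^{\kappa|x'|}\big).$$
Optimal couplings, Cauchy–Schwarz and (1) then yield $|\Psi(S;F')|\le C\delta$. Also $|\Psi(\tau;F')|\le Cd(F',F)$, because $\Psi(\tau;F)=0$. Both claims follow from (11). ∎

### 6.6 Bias derivation: proof of Theorem 4

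**Plug-in rate.** We claim that for all $\theta,\theta'\in\mathcal C$,
$$|\tau-\tau'|\le C\{|\nu-\nu'|+d(F,F')\}.$$
If not, compactness gives convergent sequences of pairs along which the ratio diverges. Their limits have the same $(\nu,F)$, and so the same effects. Eventually (11) applies about this limit and gives
$$|\tau-\tau'|\le C|\Psi(\tau';F)|=C|\Psi(\tau';F)-\Psi(\tau';F')|\le C'd(F,F'),$$
a contradiction.

Since $\theta(v)$ is a candidate in the minimization, $|\tilde\nu-\nu|+d(\tilde F,F)\le2e$, where $\tilde F=F(\tilde\theta)$. Hence $|\tilde\tau-\tau|\le Ce$.

The estimates of $\bar f$ and $\Gamma$ then also have error $O(e)$. So does the estimate of $\Gamma^+$, because the least singular value of $\Gamma$ is bounded below on $\mathcal C$.

**Bias.** Condition on the training half and on $V=v$, and put $\rho=\mathbb P(E=0\mid v)$. The conditional mean of $\hat\varphi-\varphi$ is
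$$h\sum_wb(v,w)\big\{\rho\nu_w(\tilde\tau-\tau)_{1w}-\tilde\nu_w[\tilde\Gamma^+T]_{1w}\big\},$$
where
$$T=\sum_a\hat\omega_a\,\mathbb P(E=1,A=a\mid v)\int f_a(y;\tilde\tau)\,d(F_a-\tilde F_a).$$
Each integral is $O(e)$, and its coefficient is $\rho+O(|\hat\omega-\omega|)$. Since $\Psi(\tilde\tau;\tilde F)=0=\Psi(\tau;F)$, Taylor's theorem gives
$$T=\rho\,\Psi(\tilde\tau;F)+O(e|\hat\omega-\omega|)=\rho\,\Gamma(\tilde\tau-\tau)+O(e^2+e|\hat\omega-\omega|).$$
Now $\tilde\Gamma^+\Gamma=I+O(e)$ and $\tilde\nu=\nu+O(e)$, so the first-order terms cancel. By Cauchy–Schwarz, the total bias is
$$O\big(\|e\|_2^2+\|e\|_2\|\hat\omega-\omega\|_2\big)=o_{\mathbb P}(n^{-1/2}).$$

**Normality.** The exponential moment bound gives
$$\|\hat\varphi-\varphi\|_2\le C(\|e\|_2+\|\hat\omega-\omega\|_2)=o_{\mathbb P}(1).$$
Chebyshev's inequality, conditional on each training half, now shows that $\mathbb P_n\hat\varphi=\mathbb P_n\varphi+o_{\mathbb P}(n^{-1/2})$ at the true $\beta$. The estimating equation is linear in $\beta$, with slope converging to $-D$. Hence
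$$\hat\beta-\beta=D^{-1}\mathbb P_n\varphi+o_{\mathbb P}(n^{-1/2}).$$
Since $\varphi$ has mean zero and finite variance, the central limit theorem applies. ∎
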